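\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\eff}{eff}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\begin{document}
\title{Sharp efficiency bounds for Fr\'echet means of projective Wishart distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sample Fr\'echet mean estimates the parameter of a projective Wishart distribution. We determine how much better one can do. For complex $d\times d$ matrices with $n\ge d\ge2$ degrees of freedom, its asymptotic efficiency always exceeds $27/(12+4\pi^2)\approx0.524$, and this constant is optimal. In the real case the bound fails, and the worst efficiency occurs in a finite dimension. We then change the distance. When $d\ge3$, no affine-invariant Finsler distance has an efficient Fr\'echet mean. When $d\to\infty$ and $d/n\to c\in(0,1]$, we find the limit of the best efficiency of these means and show that it is less than $1$. To first order in $c$, changing the distance reduces the loss of efficiency from $c/4$ to $c/9$, and no further.
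\end{abstract}

\noindent\textbf{keywords}: Wishart distributions, Fr\'echet means, asymptotic efficiency, Finsler distances, Marchenko--Pastur law.

\section{Introduction}

A projective Wishart distribution is the law of a Wishart matrix rescaled to have determinant $1$. Chevallier \cite{Chevallier} found two links between these laws and the affine-invariant distance. The Fr\'echet mean is the rescaled covariance parameter, and for $2\times2$ matrices the density is a function of the distance to this parameter. He left estimation for later work. The first link makes the sample Fr\'echet mean consistent. The second shows that in dimension $d=2$, maximum likelihood is itself a distance-based method. We ask how accurate distance-based estimators can be in general.

The closest earlier work is that of Zhuang and Walden \cite{ZW1,ZW2}, who compare the arithmetic and Fr\'echet means of complex Wishart matrices and prefer the former. For $d\ge2$, the comparison of Riemannian risks in \cite{ZW2} rests on the bias of the Fr\'echet mean. This bias is a scaling factor, so it disappears in the projective model and the variance becomes the issue. The central limit theorem for Fr\'echet means \cite{BP} expresses this variance through integrals which depend on the model. Cram\'er--Rao bounds and likelihood estimators for Wishart and elliptical Wishart matrices are studied in \cite{Smith,Ayadi}. We know of no earlier sharp comparison of the two that is uniform in the dimension, in the spirit of the Hodges--Lehmann bound \cite{HL}, and of no earlier optimization over distances.

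Sections \ref{sec:model} and \ref{sec:losses} describe the model and the estimators. Throughout, the number $n$ of degrees of freedom satisfies $n\ge d\ge2$. Efficiency refers to a sample size tending to infinity for fixed $(d,n)$, and limits in $(d,n)$ are taken afterwards. All losses are subject to a Lipschitz and integrability condition.

Sections \ref{sec:frechet} and \ref{sec:other} contain the results. First, in the complex case, the infimum over $(d,n)$ of the efficiency of the Fr\'echet mean is
$$\eta_*=\frac{9}{4v_*}=\frac{27}{12+4\pi^2},\qquad\text{where } v_*=1+\frac{\pi^2}{3}.$$
Thus no regular estimator halves its asymptotic variance. In the real case the infimum is positive, smaller than $\eta_*$, and attained. Second, other functions of the Riemannian distance do not improve the constant $\eta_*$. Third, no symmetric invariant loss is efficient when $d\ge3$. For those with convex sublevel sets, we determine the best limiting efficiency when $d$ and $n$ grow proportionally, and we construct Finsler distances which reach it.

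\section{Projective Wishart samples}
\label{sec:model}

Let $K=\R$ and $k=1$, or $K=\C$ and $k=2$. Let $\mathcal S$ be the set of $d\times d$ positive definite matrices over $K$ with determinant $1$, and write $\bar X=X/(\det X)^{1/d}$. Take $X=\sum_{i=1}^nY_iY_i^*$, where the $Y_i$ are independent centered Gaussian vectors with $\E Y_iY_i^*=\Sigma$, circular if $K=\C$. The law of $x=\bar X$ is denoted by $P\mathcal W(\Sigma,n)$. By \cite[Eq.~(2)]{Chevallier}, its density for the invariant measure of $\mathcal S$ is
\begin{equation}\label{eq:density}
f(x;\Sigma,n)\propto\tr(\bar\Sigma^{-1}x)^{-knd/2},
\end{equation}
with a constant independent of $\Sigma$. We estimate $\bar\Sigma$ from independent observations $x_1,\dots,x_m$. Our estimators are equivariant, so expectations are taken at $\Sigma=I$ unless otherwise indicated.

Let $\mathfrak a=\{t\in\R^d:\sum t_i=0\}$. For $x,y\in\mathcal S$, let $t(y,x)\in\mathfrak a$ list the logarithms of the eigenvalues of $y^{-1}x$ in increasing order. The two random vectors of interest are $t=t(I,x)$ and $g=g(t)$, where
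$$g_i(t)=\frac{d\,e^{t_i}}{\sum_je^{t_j}}-1 .$$
Put
$$J=\E|g|^2,\qquad A=\E\langle g,t\rangle,\qquad V=\E|t|^2 .$$
The variable $\tr X$ is independent of $x$ and has a gamma law with mean $nd$ and scale $2/k$. Since $\E\tr X^2=nd(n+d-1+2/k)$,
\begin{equation}\label{eq:J}
J=\frac{d^2\,\E\tr X^2}{\E(\tr X)^2}-d=\frac{d(d-1)(d+2/k)}{nd+2/k}.
\end{equation}

Parametrize $\bar\Sigma=e^Z$, with $Z$ in the space $\mathfrak p$ of traceless self-adjoint matrices. By \eqref{eq:density}, the score at $Z=0$ is $\frac{kn}2(dx/\tr x-I)$, whose eigenvalues are $\frac{kn}2g_i$. The group $SO_d$ or $SU_d$ acts irreducibly on $\mathfrak p$, so invariant vectors vanish and invariant symmetric forms are scalar. The Fisher information is therefore $\iota\,\mathrm{Id}$, with
$$\iota=\frac{k^2n^2J}{4\dim\mathfrak p}=\frac{kn}{2}\cdot\frac{nd}{nd+2/k}.$$
The asymptotic covariance $\iota^{-1}\mathrm{Id}$ is optimal among regular estimators, and among all estimators in the local minimax sense \cite[Chapter 8]{vdV}.

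\section{Invariant losses on $\mathcal S$}
\label{sec:losses}

A function on $\mathcal S\times\mathcal S$ invariant under $SL_d(K)$ has the form $\Phi(t(y,x))$, where $\Phi:\mathfrak a\to\R$ is invariant under permutations. We call such a $\Phi$ a \emph{loss} if it is nonconstant and locally Lipschitz, if $\E|\Phi(t)|<\infty$, and if its Lipschitz constant on the unit ball around $t$ is square integrable. A \emph{$\Phi$-mean} is a measurable minimizer $\hat x_m$ of $y\mapsto\sum_i\Phi(t(y,x_i))$.

Write $\check t$ for $t$ in reverse order. Exchanging $x$ and $y$ turns $t$ into $-\check t$, so we call a loss \emph{symmetric} if it is even. It is \emph{radial} if it depends only on $|t|$, which is the affine-invariant Riemannian distance. It is of \emph{metric type} if it is even and its sublevel sets are convex.

We recall two standard facts, see \cite{Bhatia} for background. The sum of the $j$ largest coordinates of $t(y,x)$ is $2\log\|\wedge^j(y^{-1/2}x^{1/2})\|_{\rm op}$. This quantity satisfies the triangle inequality and is convex in $y$ along geodesics. By majorization, $\Phi(t(y,x))$ is geodesically convex in $y$ whenever $\Phi$ is convex, and $N(t(y,x))$ is a distance for each permutation-invariant norm $N$ on $\mathfrak a$. These are the \emph{affine-invariant Finsler distances}. They include those of Thompson and Hilbert, and their Fr\'echet means are the $N^2$-means. Every loss which is a nondecreasing function of such a distance is of metric type. So is the Stein divergence $\sum_i\log\cosh(t_i/2)$.

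Define the efficiency of a loss by
\begin{equation}\label{eq:eff}
\eff(\Phi)=\frac{\big(\E\langle g,\nabla\Phi(t)\rangle\big)^2}{J\;\E|\nabla\Phi(t)|^2}\le1 .
\end{equation}
The usual theory of M-estimators justifies this name.

\begin{lemma}\label{lm:clt}
Suppose that $\E\langle g,\nabla\Phi(t)\rangle>0$ and that the $\Phi$-means are consistent. Then $\sqrt m\log\hat x_m$ converges in law to the centered Gaussian distribution on $\mathfrak p$ with covariance $(\iota\eff(\Phi))^{-1}\mathrm{Id}$. Both assumptions hold for every convex loss.
\end{lemma}

\begin{proof}
For almost every $x$, the map $Z\mapsto\Phi(t(e^Z,x))$ has gradient $-\Psi(x)$ at $0$, where $\Psi(x)$ has the eigenvectors of $x$ and the eigenvalues $\nabla\Phi(t)$. Near $0$ its Lipschitz constant is square integrable.

Let $F(Z,Z')=\E_{e^{Z'}}\Phi(t(e^Z,x))$. This is the mean of $\Phi(t)$ under the parameter $e^{-Z/2}e^{Z'}e^{-Z/2}$. The likelihood ratios of \eqref{eq:density} and their derivatives in the parameter are bounded in $x$, locally uniformly in the parameter, so $F$ is smooth. By invariance, $\partial_ZF$ vanishes on the diagonal. Hence
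$$\partial_Z^2F(0,0)=-\partial_{Z'}\partial_ZF(0,0)=\partial_{Z'}\E_{e^{Z'}}\Psi\big|_{Z'=0}.$$
This form is scalar, with trace $\frac{kn}2\E\langle g,\nabla\Phi\rangle$. The covariance of $\Psi$ is scalar, with trace $\E|\nabla\Phi|^2$. The limit now follows from the sandwich formula \cite[Theorem 5.23]{vdV}.

If $\Phi$ is convex, the coordinates of $\nabla\Phi(t)$ are ordered like those of $g$. So $\langle g,\nabla\Phi\rangle>0$ almost everywhere on $\{\nabla\Phi\neq0\}$, and $I$ is a strict local minimum of the expected loss. With probability tending to $1$, the empirical loss is then larger on a given small sphere around $I$ than at $I$. By geodesic convexity its minimizers lie inside that sphere.
\end{proof}

The likelihood loss $\log\sum_ie^{t_i}$ is convex with gradient $g/d$, so its efficiency is $1$. The Riemannian Fr\'echet mean corresponds to $|t|^2$, and its efficiency is
$$\eta_K(d,n)=\frac{A^2}{JV}.$$

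\section{Efficiency of the Fr\'echet mean}
\label{sec:frechet}

We begin with two lemmas. The first evaluates $A$ and $V$ in the complex case, and the second gives the corrections in the real case. The value of $A$ is equivalent to the mean entanglement entropy of a random pure state. This entropy is given by Page's formula \cite{Page} for $K=\C$, and by Kumar and Pandey \cite{KP}, in another form, for $K=\R$. We derive $A$ along with $V$.

Let $\psi$ be the digamma function and $H_j$ the $j$-th harmonic number. Put $c=d/n$ and, for $1\le l\le d-1$ and $0\le i<j\le d-1$,
$$u_l=\frac{d-l}{n-l},\qquad D_{ij}=\psi(n-i)-\psi(n-j)=\sum_{i<l\le j}\frac1{n-l}.$$
Put also $U=\sum_lu_l$ and $P_k=\sum_{j=0}^{d-1}\psi'(k(n-j)/2)$.

Both $A$ and $V$ can be read from $M(s)=\E\tr X^s$. Indeed,
$$\frac{\tr X}{d}\langle g,t\rangle=\tr(X\log X)-\frac{\tr X}d\log\det X,$$
and $\mathrm{Cov}(\tr X,\log\det X)=d\,\mathrm{Cov}(\tr X,\log\tr X)=2d/k$. Moreover $\log\det X$ has variance $P_k$, by the Bartlett decomposition. Therefore
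\begin{equation}\label{eq:AV}
A=\frac{M'(1)}n-M'(0)-\frac2{kn},\qquad V=M''(0)-\frac{M'(0)^2+P_k}{d}.
\end{equation}

\begin{lemma}\label{lm:complex}
In the complex case,
\begin{align*}
A_\C&=U+\frac{(d-1)(d+2)}{2n},\\
V_\C&=\Big(1-\frac1d\Big)P_2+\frac1d\sum_{i<j}D_{ij}^2+2\sum_{i<j}\frac{D_{ij}}{j-i}.
\end{align*}
\end{lemma}

\begin{proof}
The eigenvalues of $X$ have a density proportional to $\prod_i\lambda_i^{n-d}e^{-\lambda_i}\prod_{i<j}(\lambda_i-\lambda_j)^2$. Apply Andr\'eief's identity to $\E\prod_i(1+\varepsilon\lambda_i^s)$ and take the coefficient of $\varepsilon$. Since $\det[\Gamma(z_j+i)]_{0\le i,j<d}=\prod_j\Gamma(z_j)\prod_{i<j}(z_j-z_i)$, we get
$$M_\C(s)=\sum_{j=0}^{d-1}\frac{\Gamma(n-j+s)}{\Gamma(n-j)}\prod_{i\ne j}\Big(1+\frac s{i-j}\Big).$$
The $d$ products have sum $d$ for every $s$, as one sees by summing the residues of $z\mapsto\prod_i(1+s/(z+i))$. It follows that $M_\C'(0)=\sum_j\psi(n-j)=d\psi(n)-U$ and
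$$M_\C''(0)=P_2+\sum_j\psi(n-j)^2+2\sum_{i<j}\frac{D_{ij}}{j-i}.$$
For $j\ge1$ the product contains the factor $1-s$. Hence
$$M_\C'(1)=nd\big(\psi(n+1)+H_d-1\big)-\sum_{j=1}^{d-1}\frac{(n-j)(d-j)}j=nd\,\psi(n+1)+\frac{d(d-1)}2.$$
Substitute these values in \eqref{eq:AV}.
\end{proof}

For the real case, define
$$q_r=\prod_{i=0}^{r-1}\frac{d+2i}{n+1+2i},\qquad \delta=\sum_{r\ge1}\frac{q_r}{2r},\qquad B=\sum_{r\ge1}q_r\Big(\frac{H_{2r-1}}r+\sum_{l=1}^{d-1}\frac{2u_1\cdots u_l}{l(l+2r)}\Big).$$
Let $q_r^0$ be the value of $q_r$ at $n=d$. The inequalities $\frac{j-1}{j+1}\le(\frac j{j+1})^2\le\frac j{j+2}$ give, for $r\ge1$,
\begin{equation}\label{eq:q}
\frac{d-1}{d-1+2r}\le(q_r^0)^2\le\frac d{d+2r},\qquad q_r\le\frac{d+1}{n+1}q_r^0\le2c\,q_r^0 .
\end{equation}
In particular the series converge.

\begin{lemma}\label{lm:real}
In the real case,
\begin{align*}
A_\R&=A_\C+\frac{d-1}n\Big(1+\sum_{r\ge1}\frac{(2r-1)q_r}{2r(2r+1)}\Big),\\
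V_\R&=V_\C+B-\frac{2U\delta+\delta^2+P_1-P_2}{d}.
\end{align*}
\end{lemma}

\begin{proof}
We write the real eigenvalue density as the complex one plus a series. This expansion comes from \cite[Section 4]{AFNvM}. We derive it for both parities of $d$ at once, and then justify its termwise integration.

Let $\alpha=n-d$ and $\phi_j=\lambda^{(\alpha+1)/2}e^{-\lambda/2}L_j^\alpha(\lambda)$, where $L_j^\alpha$ is the Laguerre polynomial. For the product $(f_1,f_2)=\int_0^\infty f_1f_2\,\mathrm d\lambda/\lambda$, the $\phi_j$ are orthogonal with squared norms $\nu_j=\Gamma(j+\alpha+1)/j!$. With $\partial=\lambda\,\mathrm d/\mathrm d\lambda$ and $\phi_{-1}=0$, the Laguerre recurrences give
\begin{equation}\label{eq:rec}
2\partial\phi_j=(j+1)\phi_{j+1}-(j+\alpha)\phi_{j-1}.
\end{equation}
For the measure $\prod\mathrm d\lambda_i/\lambda_i$, the eigenvalues have a density proportional to $|\det[\phi_j(\lambda_i)]|^k$, with $0\le j<d$. For $k=2$ their intensity is $\sum_{j<d}\phi_j^2/\nu_j$.

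For $k=1$, put $\omega_j(\lambda)=(\mathrm{sgn}(\cdot-\lambda),\phi_j)$ for $j<d$, and add $\omega_d=1$ if $d$ is odd. By de Bruijn's formula \cite{dB}, the normalizing constant is proportional to the Pfaffian of the skew-symmetric matrix $\Omega$ with $\Omega_{ij}=(\phi_i,\omega_j)$ for $i<d$. Replace each $\phi_j$ by $(1+\varepsilon f)\phi_j$ and differentiate the logarithm of the Pfaffian at $\varepsilon=0$. This gives the intensity $\sum_{j<d}\phi_j\chi_j$, with $\chi_j=\sum_i\omega_i(\Omega^{-1})_{ij}$. These functions satisfy $(\phi_i,\chi_j)=\mathbf 1_{i=j}$ for $i,j<d$, and they form a basis of the $d$-dimensional space
$$\{\chi:\ \partial\chi\in\mathrm{span}(\phi_0,\dots,\phi_{d-1}),\ \chi(\infty)=(-1)^{d+1}\chi(0)\}.$$
By \eqref{eq:rec}, this space contains $\phi_0,\dots,\phi_{d-2}$. So $\chi_j=\phi_j/\nu_j$ for $j\le d-2$. With the bounded function $\chi=\nu_{d-1}\chi_{d-1}$, we obtain
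$$R(s):=M_\R(s)-M_\C(s)=(\lambda^s\phi_{d-1},\chi-\phi_{d-1})/\nu_{d-1}.$$

Let $a_j=(\chi,\phi_j)/\nu_j$. We have $a_j=0$ for $j\le d-2$ and $a_{d-1}=1$. Also $a_d=0$, because $R(1)=0$. For $j\ge d$ we have $(\chi,\partial\phi_j)=-(\partial\chi,\phi_j)=0$, so \eqref{eq:rec} gives $(j+\alpha+1)a_{j+1}=ja_{j-1}$. Thus $a_{d-1+2r}=q_r$ for $r\ge0$, and the other coefficients vanish.

The generating function of the Laguerre polynomials reads
$$e^{-v\lambda}\phi_0=\sum_jv^j(1+v)^{-j-\alpha-1}\phi_j,\qquad v>0.$$
It converges in $L^1(\mathrm d\lambda/\lambda)$, since the left side is an $L^1$-valued holomorphic function of $v/(1+v)$ in the unit disc. Pair it with $\chi$ and integrate against $v^{-s-1}\mathrm dv/\Gamma(-s)$, for $-\frac12<s<0$. As $a_j\ge0$, we may integrate termwise. Writing $(\cdot)_j$ for the rising factorial,
$$(\lambda^s\phi_0,\chi)=\sum_ja_j\frac{(-s)_j}{j!}\Gamma(\alpha+1+s)=\sum_ja_j(\lambda^s\phi_0,\phi_j).$$
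By \eqref{eq:q} the terms are $O(j^{-3/2-\mathrm{Re}\,s})$, locally uniformly in $s$. The identity therefore extends to $\mathrm{Re}\,s>-\frac12$ and can be differentiated termwise. By linearity it holds with $\phi_{d-1}$ in place of $\phi_0$. The connection formula $L_j^\alpha=\sum_l\frac{(-s)_l}{l!}L_{j-l}^{\alpha+s}$ now yields
$$R(s)=\sum_{r\ge1}q_r\sum_{l=0}^{d-1}u_1\cdots u_l\,\frac{(-s)_l\,(-s)_{l+2r}}{l!\,(l+2r)!}\,\frac{\Gamma(n-l+s)}{\Gamma(n-l)}.$$

For $j\ge1$ we have $(-s)_j/j!=-s/j+s^2H_{j-1}/j+O(s^3)$. Hence $e^{-s\psi(n)}R(s)=-\delta s+Bs^2/2+O(s^3)$. The expression of $V$ in \eqref{eq:AV} is unchanged when $M(s)$ is multiplied by $e^{-s\psi(n)}$, and this gives $V_\R$.

Only $l=0,1$ contribute to $R'(1)$, so that
$$R'(1)=\sum_{r\ge1}q_r\Big(\frac n{2r(2r-1)}-\frac{d-1}{2r(2r+1)}\Big).$$
Finally $A_\R-A_\C=R'(1)/n+\delta-1/n$. The stated form follows by summing over $r\ge1$ the relation $\frac{nq_r}{2r-1}=q_{r-1}-q_r+\frac{(d-1)q_{r-1}}{2r-1}$.
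\end{proof}

\subsection{The optimal constant in the complex case}

\begin{theorem}\label{th:complex}
For all $n\ge d\ge2$,
$$\eta_\C(d,n)\ge\Big(1+\frac1{nd}\Big)\eta_*>\frac{27}{12+4\pi^2}.$$
Moreover $\eta_\C(d,d)\to\eta_*$ as $d\to\infty$.
\end{theorem}

\begin{proof}
We first bound the three terms of $V_\C$ by linear forms in the $u_l$, with coefficients independent of $n$. Let
$$\gamma_l^{(1)}=\psi'(d-l),\quad \gamma_l^{(2)}=\frac1d\Big(\frac l{d-l}+2\sum_{p<l}\frac p{d-p}\Big),\quad \gamma_l^{(3)}=\frac2{d-l}\sum_{i<l\le j}\frac1{j-i}.$$
The smallest of the $d$ terms of $P_2$ is $\psi'(n)$, and $z\psi'(z)$ is decreasing. Therefore
$$\Big(1-\frac1d\Big)P_2\le\sum_{l=1}^{d-1}\psi'(n-l)\le\sum_l\gamma_l^{(1)}u_l .$$
Expanding the squares gives
$$\frac1d\sum_{i<j}D_{ij}^2=\frac1d\sum_{l,p=1}^{d-1}\frac{\min(l,p)\,(d-\max(l,p))}{(n-l)(n-p)}\le\sum_l\gamma_l^{(2)}u_l,$$
with equality if $n=d$. The third term of $V_\C$ equals $\sum_l\gamma_l^{(3)}u_l$. Thus $V_\C\le\sum_l\gamma_lu_l$, where $\gamma_l$ is the sum of the three coefficients.

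The sequence $\gamma_l$ is increasing. This is clear for the first two coefficients. The third is twice the average over $0\le b<d-l$ of $\sum_{a=1}^l(a+b)^{-1}$, a sum which increases with $l$ and decreases with $b$.

Next we estimate $S_0=\sum_l\gamma_l$ and $S_1=\sum_l(1-l/d)\gamma_l$. We need the identity
$$\sum_{a=0}^{b-1}\frac{H_b-H_a}{b-a}=\sum_{\substack{1\le p,p'\le b\\ p+p'>b}}\frac1{pp'}=\sum_{p=1}^b\frac1{p^2}=\frac{\pi^2}6-\psi'(b+1).$$
Its middle equality holds because passing from $b-1$ to $b$ adds $2H_{b-1}/b+1/b^2$ to the double sum and removes $2H_{b-1}/b$. Evaluating the third term of $V_\C$ at $n=d$, we get $\sum_l\gamma_l^{(3)}=\pi^2d/3-2\sum_{j=1}^d\psi'(j)$. Also $\sum_l\gamma_l^{(2)}=\frac1d\sum_p(2p-\frac p{d-p})=d-H_d$. Hence
\begin{equation}\label{eq:S0}
S_0=v_*d-\Big(H_d+\sum_{j=1}^d\psi'(j)+\psi'(d)\Big)\le v_*(d-1).
\end{equation}
Indeed, the bracket equals $\frac{\pi^2}2-\frac12>v_*$ for $d=2$, and is at least $\frac{\pi^2}2-\frac5{12}$ for $d\ge3$. The three contributions to $S_1$ are
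$$\frac1d\sum_{j=1}^{d-1}j\psi'(j)\le\frac{(d-1)\pi^2}{6d},\qquad\frac1{d^2}\sum_pp(d-p)=\frac{d^2-1}{6d},\qquad\frac2d\binom d2=d-1.$$
Consequently
\begin{equation}\label{eq:S1}
\frac{S_1}{d-1}\le\frac76+\frac{1+\pi^2}{6d}\le\frac{v_*}3\Big(1+\frac1d\Big).
\end{equation}
The last inequality is affine in $1/d$, and it holds at $1/d=0$ and $1/d=1/2$.

We now interpolate between these two bounds. Write $u_l=c(1-\tau_l\,l/d)$, where $\tau_l=\frac{n-d}{n-l}\in[0,1]$ is nondecreasing in $l$. Let $\tau=\sum_ll\tau_l/\sum_ll$. Chebyshev's sum inequality with weights $l$ gives $\sum_ll\gamma_l\tau_l\ge\tau\sum_ll\gamma_l$. With \eqref{eq:S0} and \eqref{eq:S1},
\begin{equation}\label{eq:Vbound}
V_\C\le c\big((1-\tau)S_0+\tau S_1\big)\le v_*c(d-1)\Big(1-\frac{2\tau}3+\frac1{3d}\Big).
\end{equation}
On the other hand $U=c(d-1)(1-\tau/2)$. Lemma \ref{lm:complex} and \eqref{eq:J} give
$$A_\C=c(d-1)\Big(\frac32-\frac\tau2+\frac1d\Big),\qquad J':=\Big(1+\frac1{nd}\Big)J_\C=c(d-1)\Big(1+\frac1d\Big).$$
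Thus $J'+V_\C/v_*\le\frac43A_\C$. By the inequality of arithmetic and geometric means, $J'V_\C\le\frac49v_*A_\C^2$, which is the stated bound.

For $n=d$ we have $V_\C=S_0+O(\log d)=v_*d+O(\log d)$, $A_\C=\frac32d+O(1)$ and $J_\C=d+O(1)$. The limit follows.
\end{proof}

The factor $1+1/(nd)$ carries the result over to the setting of \cite{ZW1,ZW2}, where the matrices are observed with their scale. The Fr\'echet mean commutes with $X\mapsto\bar X$, because the cone is the Riemannian product of $\mathcal S$ and a line. The rescaled arithmetic mean has asymptotic covariance $n^{-1}\mathrm{Id}$. So, for estimating $\bar\Sigma$, the relative efficiency of the two means is $\eta_\C(d,n)/(1+1/(nd))$, whose infimum is again $\eta_*$.

\subsection{The real case}

\begin{theorem}\label{th:real}
There is an absolute constant $C$ such that $\eta_\R(d,n)\ge\eta_*-C\log^2d/d$ for all $n\ge d\ge2$. As $d\to\infty$,
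$$\eta_\R(d,d)=\eta_*\Big(1-\frac{\log^2d}{v_*d}+O\Big(\frac{\log d}d\Big)\Big).$$
The infimum of $\eta_\R(d,n)$ is attained, and it lies in $(0,\eta_*)$.
\end{theorem}

\begin{proof}
At $n=d$,
$$B=\sum_{r\ge1}\frac{q_r^0}r\big(H_{2r-1}+H_{2r}+H_{d-1}-H_{2r+d-1}\big).$$
For $r\le d$, the bracket is $2\log r+O(1)$, and $q_r^0=1+O(r/d)$ by \eqref{eq:q}. The terms with $r>d$ contribute $O(\sum_{r>d}\sqrt d\,r^{-3/2}\log r)=O(\log d)$. Hence $B=\log^2d+O(\log d)$, and in the same way $\delta=O(\log d)$.

For general $n$, \eqref{eq:q} gives $B=O(c\log^2d)$ and $\delta=O(\log d)$. We also have $U\le d$ and $P_2\le P_1=O(\log d)$. So, uniformly in $n$, Lemma \ref{lm:real} gives
\begin{equation}\label{eq:compare}
0\le A_\R-A_\C=O(\log d),\qquad 0\le V_\C+B-V_\R=O(\log d).
\end{equation}
With the estimates at the end of the previous proof, this gives the expansion of $\eta_\R(d,d)$. Since $J_\R\le(1+1/d)J_\C=O(cd)$ and $A_\C\ge c(d-1)$, it also gives
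$$\frac1{\eta_\R(d,n)}\le\frac{J_\R(V_\C+B)}{A_\C^2}\le\frac1{\eta_*}+O\Big(\frac{\log^2d}d\Big),$$
which implies the lower bound.

Now fix $d$ and let $n\to\infty$. For $r\ge2$ we have $q_r=O(n^{-2})q_r^0$, so $nB\to d$. By the two lemmas, $nA_\R$, $nV_\R$ and $nJ_\R$ all tend to $(d-1)(d+2)$. Hence $\eta_\R(d,n)\to1$. Choose $d_0$ with $\eta_\R(d_0,d_0)<\eta_*$. Only finitely many pairs $(d,n)$ have an efficiency at most $\eta_\R(d_0,d_0)$, so the infimum is attained. It is positive because $A_\R>0$.
\end{proof}

\section{Efficiency of other distances}
\label{sec:other}

In this section $K$ is either field. The obstruction to efficiency is that a distance is symmetric in its two arguments, while the likelihood is symmetric only for $d=2$.

\subsection{Fixed dimension}

\begin{theorem}\label{th:fixed}
If $d=2$, some radial loss of metric type has efficiency $1$. If $n\ge d\ge3$, the supremum of $\eff(\Phi)$ over all symmetric losses is less than $1$.
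\end{theorem}

\begin{proof}
For $d=2$ the likelihood loss is $\log(2\cosh(|t|/\sqrt2))$. This is the density formula of \cite{Chevallier}.

Let $d\ge3$, and let $\mu$ be the law of a uniformly permuted copy of $t$. It is equivalent to Lebesgue measure on $\mathfrak a$, so the odd vector fields form a closed subspace of $L^2(\mu;\mathfrak a)$. This subspace contains the gradient of every symmetric loss. It does not contain the continuous field $g$, whose coordinates exceed $-1$ and take values arbitrarily close to $d-1>1$. By \eqref{eq:eff}, $\eff(\Phi)$ is at most the squared cosine of the angle between $g$ and this subspace.
\end{proof}

\subsection{Large dimension}

From now on $d\to\infty$ with $n\ge d$, and $c\in(0,1]$ denotes the limit of $d/n$. Let $Q$ be the quantile function of the Marchenko--Pastur law \cite{MP}, whose density is
$$p(\lambda)=\frac{\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}{2\pi c\lambda},\qquad\lambda_\pm=(1\pm\sqrt c)^2 .$$
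We identify a vector of $\R^d$ with a step function on $(0,1)$ having $d$ equal steps, and we use the scalar product of $L^2(0,1)$. This leaves \eqref{eq:eff} unchanged. Write $\check h(s)=h(1-s)$ and
$$G=Q-1,\qquad T=\log Q-\int_0^1\log Q,\qquad W=T+\check T .$$
Note that $\|G\|^2=c$. We need two more lemmas. The first identifies the limits of $g$ and $t$. The second says that the Marchenko--Pastur law and its logarithm are skewed in opposite directions.

\begin{lemma}\label{lm:limit}
$\E\|g-G\|^2\to0$ and $\E\|t-T\|^2\to0$.
\end{lemma}

\begin{proof}
Let $Q_d$ be the step function of the ordered eigenvalues of $X/n$. By the Marchenko--Pastur theorem, $Q_d\to Q$ in measure on the product of the probability space and $(0,1)$. Also $\int Q_d\to1$ in probability. So $g\to G$ in measure. Since $\E\|g\|^2=J/d\to\|G\|^2$, the convergence holds in mean square.

If $c<1$, the classical bound $\E\tr X^{-1}\le d/(n-d-1)$ shows that $\E\int(Q_d+1/Q_d)$ stays bounded. Hence $\log^2Q_d$ is uniformly integrable, and the second claim follows.

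If $c=1$, the formula $\int Q^z=\Gamma(2z+1)/(\Gamma(z+1)\Gamma(z+2))$ gives $\|T\|^2=v_*$. The functions $t(s)-t(s')$ converge in measure to $T(s)-T(s')$. Their mean squares are $2V/d$, which is at most $2v_*+o(1)$ by \eqref{eq:Vbound} and \eqref{eq:compare}. So they converge in mean square, and it remains to integrate in $s'$.
\end{proof}

\begin{lemma}\label{lm:sign}
$\langle G,W\rangle<0$ for every $c\in(0,1]$.
\end{lemma}

\begin{proof}
Consider a density on $[a,b]$ equal to $\sqrt{(b-\lambda)(\lambda-a)}$ times a strictly decreasing positive function. Let $y_1<y_2$ be its quantiles of orders $s<1/2$ and $1-s$. The reflected density has a strictly increasing likelihood ratio with respect to this one, so $y_1<a+b-y_2$. The square root is therefore smaller at $y_1$ than at $y_2$.

Take $y_1=Q(s)$ and $y_2=Q(1-s)$. Applied to $p$, this observation gives $y_1p(y_1)<y_2p(y_2)$. For $c<1$, it also applies to the density $p(1/z)/z^2$ of $z=1/\lambda$, whose square root factor is proportional to $p(1/z)$. It gives $p(y_2)<p(y_1)$. For $c=1$ this holds because $p$ is decreasing. Thus, on $(0,1/2)$,
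$$W'=\frac1{y_1p(y_1)}-\frac1{y_2p(y_2)}>0,\qquad(G+\check G)'=\frac1{p(y_1)}-\frac1{p(y_2)}<0 .$$
Both $W$ and $G+\check G$ have mean zero on $(0,1/2)$. Chebyshev's inequality gives $\langle G,W\rangle=\int_0^{1/2}(G+\check G)W<0$.
\end{proof}

For $f\in L^2(0,1)$, let $\mathcal C(f)$ be the cone of nondecreasing $h\in L^2(0,1)$ such that $\int h=0$ and $\langle h,f+\check f\rangle\ge0$. Define
\begin{align*}
\eta(c)&=\frac{\big(1+\frac c2+\frac{1-c}c\log(1-c)\big)^2}{c\,\big(1+2\,\mathrm{Li}_2(c)-\frac{1-c^2}{c^2}\log^2(1-c)\big)},\qquad\eta(1)=\eta_*,\\
\bar\eta(c)&=\frac1c\sup\big\{\langle G,h\rangle^2:\ h\in\mathcal C(T),\ \|h\|\le1\big\}.
\end{align*}
The dilogarithm $\mathrm{Li}_2$ is known to appear in large-dimensional limits of the squared Riemannian distance, see \cite{Couillet}.

\begin{theorem}\label{th:large}
Let $d\to\infty$ with $n\ge d$ and $d/n\to c\in(0,1]$.
\begin{enumerate}
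\item[(i)] Both $\eta_K(d,n)$ and the supremum of $\eff(\Phi)$ over radial losses tend to $\eta(c)$.
\item[(ii)] The supremum of $\eff(\Phi)$ over losses of metric type tends to $\bar\eta(c)$. So does the supremum over squared affine-invariant Finsler distances. Moreover
\begin{equation}\label{eq:gap}
\bar\eta(c)\le1-\frac{\langle G,W\rangle^2}{c\,\|W\|^2}<1 .
\end{equation}
\item[(iii)] As $c\to0$, $1-\eta(c)\sim c/4$ and $1-\bar\eta(c)\sim c/9$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By \eqref{eq:compare}, the limits of $A/d$ and $V/d$ are the same for both fields. By Lemma \ref{lm:complex},
$$\frac Ad\to\frac c2+\int_0^1\frac{c(1-s)}{1-cs}\,\mathrm ds=1+\frac c2+\frac{1-c}c\log(1-c).$$
For $c=1$, Lemma \ref{lm:limit} gives $V/d\to v_*$. For $c<1$, the first term of $V_\C/d$ tends to $0$ and the others are Riemann sums. The second tends to the variance of $\log(1-cs)$ for uniform $s$, which is $1-\frac{1-c}{c^2}\log^2(1-c)$. The third tends to
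$$\int_0^1\!\!\int_0^1\frac{\log(1-cs)-\log(1-cs')}{s'-s}\,\mathrm ds\,\mathrm ds'=\sum_{j\ge1}\frac{2H_jc^j}{j(j+1)},$$
which equals $2\,\mathrm{Li}_2(c)-\frac{1-c}c\log^2(1-c)$. Hence $\eta_K(d,n)\to\eta(c)$, and by Lemma \ref{lm:limit} we have $\eta(c)=\langle G,T\rangle^2/(c\|T\|^2)$.

The gradient of a radial loss is collinear with $t$. The Cauchy--Schwarz inequality then gives
$$\eff(\Phi)\le\frac{\E\big[\langle g,t\rangle^2/\|t\|^2\big]}{\E\|g\|^2}.$$
The integrand is at most $\|g\|^2$, which is uniformly integrable by Lemma \ref{lm:limit}. So the right side tends to $\eta(c)$.

(ii) Let $\Phi$ be of metric type. Almost surely, $t$ has distinct coordinates and $\Phi$ is differentiable at $t$. Since sublevel sets are convex, $\Phi(t')=\Phi(t)$ implies $\langle\nabla\Phi(t),t'-t\rangle\le0$. Taking for $t'$ a transposition of $t$ shows that $\nabla\Phi(t)$ is nondecreasing. Taking $t'=-\check t$ shows that $\langle\nabla\Phi(t),t+\check t\rangle\ge0$. Thus $\nabla\Phi(t)\in\mathcal C(t)$, and
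$$0\le\langle g,\nabla\Phi(t)\rangle\le\kappa(g,t)\|\nabla\Phi(t)\|,\qquad\kappa(g,t):=\sup_{h\in\mathcal C(t),\,\|h\|\le1}\langle g,h\rangle .$$
Hence $\eff(\Phi)\le\E\kappa(g,t)^2/\E\|g\|^2$, a bound independent of $\Phi$.

The function $\kappa$ is upper semicontinuous on $L^2\times L^2$. Indeed, the unit ball is weakly compact, and if $f_j\to f$ strongly then weak limits of elements of $\mathcal C(f_j)$ lie in $\mathcal C(f)$. Since $0\le\kappa(g,t)\le\|g\|$, Lemma \ref{lm:limit} shows that the upper limit of our bound is at most $\kappa(G,T)^2/c=\bar\eta(c)$.

We now construct distances which reach this value. Take $h\in\mathcal C(T)$ with $\|h\|=1$ and $\langle h,W\rangle>0$. Such $h$ are dense among the unit vectors of $\mathcal C(T)$. Indeed, one can add a small multiple of $T$, and $\langle T,W\rangle=\|W\|^2/2$ is positive by Lemma \ref{lm:sign}. Let $h_d\in\mathfrak a$ list the averages of $h$ over the $d$ steps, so that $h_d\to h$. Define
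$$N(a)=\max_{\sigma\in\mathfrak S_d}|\langle h_d,\sigma a\rangle|,\qquad a\in\mathfrak a .$$
For large $d$ we have $h_d\neq0$. Its permutations then span $\mathfrak a$, so $N$ is a permutation-invariant norm. By the rearrangement inequality,
$$N(t)=\max\big(\langle h_d,t\rangle,\,-\langle h_d,\check t\rangle\big).$$
The first entry minus the second tends in probability to $\langle h,W\rangle>0$. So $\nabla N(t)=h_d$ with probability tending to $1$, and $N(t)\to\langle h,T\rangle>0$ in mean square. As $\|\nabla N\|\le1$, the gradient of $N^2$ at $t$ tends to $2\langle h,T\rangle h$ in mean square. Therefore $\eff(N^2)\to\langle G,h\rangle^2/c$. Taking the supremum over $h$ proves both limits.

Finally, $\theta=-\langle G,W\rangle/\|W\|^2$ is positive by Lemma \ref{lm:sign}. For $h\in\mathcal C(T)$ with $\|h\|\le1$,
$$0\le\langle G,h\rangle\le\langle G+\theta W,h\rangle\le\|G+\theta W\|,$$
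which gives \eqref{eq:gap}.

(iii) Put $\varepsilon=\sqrt c$. Let $z$ be the quantile function of the semicircle density $w(y)=\sqrt{4-y^2}/(2\pi)$. If $\lambda=1+\varepsilon^2+\varepsilon y$ has density $p$, then $y$ has density $w(y)/(1+\varepsilon y+\varepsilon^2)$. Its distribution function exceeds that of $w$ by $\frac\varepsilon3(4-y^2)w(y)+O(\varepsilon^2)$. Its quantile function is thus $z-\frac\varepsilon3(4-z^2)+o(\varepsilon)$ at each point. It also differs from $z$ by $O(\varepsilon)$ uniformly, because the ratio of the densities is $1+O(\varepsilon)$ and $\min(s,1-s)z'(s)$ is bounded. By dominated convergence we have, in $L^2$,
$$G=\varepsilon z+\frac{\varepsilon^2}3(z^2-1)+o(\varepsilon^2),\qquad T=\varepsilon z-\frac{\varepsilon^2}6(z^2-1)+o(\varepsilon^2).$$
The functions $z$ and $z^2-1$ are orthonormal. The angle between $G$ and $T$ is therefore $\varepsilon/2+o(\varepsilon)$, whence $1-\eta(c)\sim c/4$.

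Let $G_\pm=(G\pm\check G)/2$. Since $\check z=-z$, both $G_+$ and $-W$ equal $\frac c3(z^2-1)+o(c)$. As $\langle G,W\rangle=\langle G_+,W\rangle$, the bound \eqref{eq:gap} gives $1-\bar\eta(c)\ge c/9+o(c)$. Conversely $G_-$ is nondecreasing and orthogonal to $W$, so it belongs to $\mathcal C(T)$. This gives $1-\bar\eta(c)\le\|G_+\|^2/c=c/9+o(c)$.
\end{proof}

\section{Conclusion}

For complex projective Wishart samples, replacing the Fr\'echet mean by an efficient estimator divides the asymptotic variance by less than $(12+4\pi^2)/27\approx1.907$, and this factor is optimal. When $d$ and $n$ grow proportionally, other radial losses recover nothing in the limit. Finsler distances reach the efficiency $\bar\eta(c)<1$, which for small $c$ recovers asymptotically five ninths of the loss. We have not located the pair $(d,n)$ at which the real efficiency is smallest. Lemmas \ref{lm:complex} and \ref{lm:real} give explicit series from which it could be computed.

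\end{document}
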